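\documentclass[amsmath,amssymb,twocolumn,notitlepage,pra]{revtex4-1}

\usepackage{times}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Learning Hamiltonian Dynamics without Cluster Expansions: A Short Proof via Pauli Skeletons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Learning an arbitrary quantum process takes exponentially many experiments. By a theorem of Wu, Zhang, Wang and Yuan, however, constant-time evolution under a sequence of geometrically local Hamiltonians can be learned in diamond distance with polynomial resources. Here, we give a short, self-contained proof of this theorem. We group the Pauli strings of an evolved observable by a greedily chosen, well-separated subset of their support, and bound every group with one application of Gr\"onwall's inequality. The proof uses no perturbation series and no analytic continuation, and it treats all evolution times and any number of Hamiltonians at once. The exponent of the resulting complexity is polynomial in the evolution time, whereas the original exponent is exponential. As an application, we show that learning remains efficient when the interaction graph is unknown.
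\end{abstract}

\maketitle

Programmable quantum devices now evolve hundreds of qubits coherently, and certifying them calls for methods that reconstruct a process from measurement data. For an arbitrary $n$-qubit unitary $U$, the cost is exponential in $n$~\cite{haah2023}. For constant-depth circuits, Huang et al.~\cite{huang2024} reached polynomial cost by learning the observables $U^\dagger O_iU$, where $O_i$ is a single-qubit Pauli operator, and sewing them together. Hamiltonian evolution is harder because its light cone has tails. In $D$ dimensions, the Lieb--Robinson bound~\cite{lieb1972} confines $U^\dagger O_iU$ to $\cO(\log^Dn)$ qubits at the required accuracy. For $D\geq2$, this leaves quasi-polynomially many Pauli coefficients.

Wu, Zhang, Wang and Yuan~\cite{wu2025} obtained a polynomial bound. Following Wild and Alhambra~\cite{wild2023}, they use a cluster expansion at short times and extend it to constant times by analytic continuation. Another route is offered by the volume-tailed Lieb--Robinson bounds of McDonough, Yin, Lucas and Zhang~\cite{mcdonough2025}, which resum the commutator series over equivalence classes of causal forests. In both approaches, much of the work goes into controlling a series whose term-by-term bound diverges in finite time. This suggests a question: \emph{can the learning theorem be proved without expanding the dynamics?}

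Here, we show that it can. We assign to each Pauli string a \emph{skeleton}, a sparse subset of its support. The strings with a given skeleton are picked out by a product of single-qubit projections, so the norm of their sum is controlled directly by the Heisenberg equation. The bound grows exponentially with the number of points of the skeleton and decays exponentially with the length of a walk that visits them. When the points are far apart, the decay dominates. These two steps, Lemmas~\ref{lem:walk} and~\ref{lem:trunc}, replace the expansion and its continuation. Coefficient estimation and sewing then follow Refs.~\cite{huang2024,wu2025}, and we prove those steps as well.

\vspace{0.2cm}
\noindent\textbf{Hamiltonian dynamics learning} ---
Place $n$ qubits on a $D$-dimensional lattice. We consider Hamiltonians
\begin{align}
H=\sum_Xh_X,\qquad \|h_X\|\leq1,
\label{eq:H}
\end{align}
where the Hermitian term $h_X$ acts on a set $X$ of at most $\Lambda$ qubits and overlaps at most $\fd$ other terms, with $\fd\geq1$. Geometric locality means that the qubits of each $X$ lie within a fixed range of one another. Given $K$ such Hamiltonians, possibly with different supports, and times $|t_k|\leq t$ with $t>0$, let
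\begin{align}
U=e^{-\ii H^{(1)}t_1}\cdots e^{-\ii H^{(K)}t_K},\qquad T=Kt.
\end{align}

\begin{problem}[Hamiltonian Dynamics Learning~\cite{wu2025}]
\label{prob}
From black-box uses of $U$, find a description of a channel $\mathcal V$ with $\|\mathcal V-\mathcal U\|_\diamond\leq\epsilon$, where $\mathcal U=U(\cdot)U^\dagger$.
\end{problem}

\noindent The learner knows the lattice, the range, and the bounds $\Lambda$, $\fd$ and $T$. It does not know the terms, which supports occur, or the times $t_k$. As in Ref.~\cite{wu2025}, the locality parameters are constants. In Theorem~\ref{thm:main} and its proof, implied constants depend only on the lattice, the range, $\Lambda$ and $\fd$, and not on $n,\epsilon,\delta,K$ or $t$.

Let $G$ be the graph that joins two qubits when they are within range, so that every support $X$ is a clique. Walks and distances refer to $G$. Its degree is at most a constant $\Delta\geq1$, and at most $\vol(r)=\cO(r^D)$ qubits lie at distance less than $r$ from any given qubit.

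\vspace{0.2cm}
\noindent\textbf{Quantum Learning Algorithm} ---
The algorithm learns the $3n$ observables $A_{O_i}=U^\dagger O_iU$ with $i\in[n]$ and $O\in\{\mathsf X,\mathsf Y,\mathsf Z\}$. Fix one of them, and write it as $A=\sum_Q\alpha_QQ$ in the basis of Pauli strings. For a set $J$ of qubits, let
\begin{align}
\nabla_JA=\sum_{Q:\,J\subseteq\mathrm{supp}(Q)}\alpha_QQ,
\end{align}
and let $\tau(J)$ be the length of a shortest walk that starts at $i$ and visits every qubit of $J$. The first step is a Lieb--Robinson bound for many points.

\begin{lemma}
\label{lem:walk}
Let $b\geq1$ and $v=2\Lambda(\fd+1)(2b)^\Lambda$. For every set $J$ of qubits,
\begin{align}
\|\nabla_JA\|\leq b^{-\tau(J)}e^{vT|J|}.
\end{align}
\end{lemma}

\noindent For a tightly packed set this bound may be useless. If the points are $vT$ apart, however, each factor $e^{vT}$ comes with $vT$ steps of the walk. We therefore thin out the support of a string before applying the lemma.

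\begin{definition}[Skeleton]
Fix an integer $r\geq1$. Given a Pauli string $Q$, scan the qubits $x=1,\dots,n$ in order. Select $x$ if $Q_x\neq I$ and $x$ is at distance at least $r$ from $i$ and from every qubit selected so far. The set $J(Q)$ of selected qubits is the skeleton of $Q$.
\end{definition}

\noindent We keep the strings whose skeleton lies on a short walk:
\begin{align}
\cP_i=\{Q:\tau(J(Q))\leq\ell\}.
\label{eq:P}
\end{align}
This set depends on $G,i,r$ and $\ell$, but not on $U$.

\begin{lemma}
\label{lem:trunc}
Let $0<\theta\leq1/2$ and let $\ell\geq1$ be an integer. Take $b=2e\Delta/\theta$ in Lemma~\ref{lem:walk}, and let $r=\lceil vT\rceil$. Then
\begin{align}
\Big\|A-\sum_{Q\in\cP_i}\alpha_QQ\Big\|\leq\theta^\ell.
\end{align}
Every $Q\in\cP_i$ has weight $|Q|\leq w:=(1+\ell/r)\vol(r)$. The set $\cP_i$ has at most $L:=(2\Delta)^{\ell+1}4^w$ elements and can be listed in time $2^{\cO(\ell+w)}$.
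\end{lemma}

\noindent Both lemmas are proved in Appendix~\ref{app:approx}. The approximation uses the true Pauli coefficients of $A$, which are the quantities that randomized measurements estimate.

\begin{alg}
\label{alg}
The parameters $r,\ell,N$ are fixed in Appendix~\ref{app:sew}.
\begin{enumerate}
\item For $l=1,\dots,N$, prepare a product $|\psi_l\rangle$ of independent, uniformly random single-qubit stabilizer states. Apply $U$, and measure each qubit $i$ in a uniformly random Pauli basis, with outcome $|\phi_{l,i}\rangle$.
\item For each $O_i$, put $u_l=3\langle\phi_{l,i}|O|\phi_{l,i}\rangle$ and form $\hat A_{O_i}=\sum_{Q\in\cP_i}\hat\alpha_QQ$, where
\begin{align}
\hat\alpha_Q=\frac{3^{|Q|}}{N}\sum_{l=1}^Nu_l\langle\psi_l|Q|\psi_l\rangle.
\label{eq:est}
\end{align}
\item On $2n$ qubits, let $\hat W_i=\frac12\big(I+\sum_O\hat A_{O_i}\otimes O_{n+i}\big)$, and let $S$ swap the two $n$-qubit registers. Output the coefficients of the $\hat W_i$. They describe the channel
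\begin{align}
\mathcal V(\rho)&=\mathrm{Tr}_{>n}\big[V(\rho\otimes I/2^n)V^\dagger\big],\nonumber\\
V&=S\prod_{i=1}^ne^{\ii\pi(I-\hat W_i)/2}.
\label{eq:V}
\end{align}
\end{enumerate}
\end{alg}

\noindent Apart from the choice of $\cP_i$, this is the algorithm of Ref.~\cite{wu2025} with its output in exponentiated form. Since $V$ is unitary, $\mathcal V$ is always a quantum channel.

\vspace{0.2cm}
\noindent\textbf{Theoretical Guarantee} ---
A single bound covers all evolution times.

\begin{theorem}
\label{thm:main}
Let $0<\epsilon,\delta\leq1/2$ and
\begin{align}
m=(1+T)^{D-1}\left(1+T+\frac{\log(n/\epsilon)}{\log(2+1/T)}\right).
\label{eq:m}
\end{align}
Algorithm~\ref{alg} solves Problem~\ref{prob} with probability at least $1-\delta$, using
\begin{align}
N=\frac{n^2\,2^{\cO(m)}\log(1/\delta)}{\epsilon^2}
\end{align}
experiments and $N2^{\cO(m)}$ classical operations per qubit.
\end{theorem}

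\noindent Appendixes~\ref{app:approx}--\ref{app:sew} contain the whole proof.

This implies Theorem~1 of Ref.~\cite{wu2025}. That theorem allows $N=n^2(4^{K\Lambda}3e\fd)^{\cO(M)}\log(1/\delta)/\epsilon^2$ experiments and time $\cO(N(4^{K\Lambda}e\fd)^M)$. Its truncation order $M\geq1$ is
\begin{align}
M=\begin{cases}
\cO\big(\log(n/\epsilon)/\log(t^*/t)\big),&t<t^*,\\[2pt]
\cO\big(e^{\pi e\fd T}\log(e^{\pi e\fd T}n/\epsilon)\big),&t=\cO(1),
\end{cases}
\label{eq:M}
\end{align}
with $t^*=1/(2eK\fd)$. In the first case, $T<1$ and $1/T\geq t^*/t$, so $m=\cO(M)$. In the second case, $m=\cO((1+T)^D\log(n/\epsilon))=\cO(M)$, and the exponential in $T$ improves to a polynomial. Both algorithms loop over the $n$ qubits. At any fixed time, this factor $n$ in the running time is absorbed by the constant in Eq.~\eqref{eq:M}.

\vspace{0.2cm}
\noindent\textbf{Applications} ---
We record two consequences for constant $K$ and $t$. Neither is needed for Theorem~\ref{thm:main}.

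\emph{Circuit synthesis}: As observed in Ref.~\cite{wu2025}, Eq.~\eqref{eq:V} can be compiled by a product formula. Each $\hat W_i$ is a sum of $(n/\epsilon)^{\cO(1)}$ Pauli strings with coefficients of size $(n/\epsilon)^{\cO(1)}$. For Hermitian $B_j$, the product $(\prod_je^{\ii B_j/q})^q$ is within $(\sum_j\|B_j\|)^2/q$ of $e^{\ii\sum_jB_j}$~\cite{childs2021}. Hence $\mathcal V$ can be implemented to error $\epsilon$ with $(n/\epsilon)^{\cO(1)}$ gates.

\emph{Unknown interaction graphs}: To list $\cP_i$, the learner must know which qubits can interact. The same is true of the enumeration of connected clusters in Ref.~\cite{wu2025}. Lemma~\ref{lem:walk} lets us remove this assumption, at the price of a larger polynomial.

\begin{corollary}
\label{cor:unknown}
Let $K,t,\Lambda,\fd$ be constants, and let the Hamiltonians have the form~\eqref{eq:H} with arbitrary unknown supports, not necessarily on a lattice. Then Problem~\ref{prob} can be solved with probability at least $1-\delta$ using $(n/\epsilon)^{\cO(1)}\log(1/\delta)$ experiments and classical operations. Only product inputs and single-qubit Pauli measurements are needed.
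\end{corollary}

\noindent The proof is in Appendix~\ref{app:unknown}.

\vspace{0.2cm}
\noindent\textbf{Discussion and Outlook} ---
The learnability of constant-time Hamiltonian dynamics follows from one integral inequality and a count of walks. The evolution time sets the spacing of the skeleton, and nothing in the argument changes at the threshold $t^*$. The proof never uses that the Hamiltonian is piecewise constant, so it also covers continuously driven systems.

Two questions remain. First, we have not optimized the constants in the exponent, and they are large. It would be useful to know how few strings suffice in specific models. Second, the degree of the polynomial in Corollary~\ref{cor:unknown} is doubly exponential in $t$. We do not know whether the bound of Theorem~\ref{thm:main} can be reached when the qubits lie on a lattice whose layout is hidden.

\clearpage
\onecolumngrid
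\section*{Supplementary Information}
\appendix

\section{Comparison to Related Work}

\subsection{Hamiltonian Learning and Circuit Learning}
Hamiltonian learning seeks the generator of the dynamics, usually with evolution times chosen by the learner~\cite{huang2023,bakshi2024,shin2026}. Reference~\cite{cedillo2026} uses a single unknown time, with guarantees for random Hamiltonians and times. Problem~\ref{prob} asks only for the channel, but in the worst case and for a product of evolutions.

The sewing identity is from Refs.~\cite{arrighi2011,huang2024}, the estimator~\eqref{eq:est} from Refs.~\cite{hcp2023,huang2024}, and the exponentiation in Eq.~\eqref{eq:V} from Ref.~\cite{wu2025}. Grewal and Liang~\cite{grewal2025} extend sewing to unitaries that map Pauli generators to Pauli-sparse operators, using queries to both $U$ and $U^\dagger$. Honjani and Heidari~\cite{honjani2026} treat unitaries that are themselves nearly Pauli-sparse.

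\subsection{The Cluster Expansion Proof}
Reference~\cite{wu2025} expands $A$ over $K$-tuples of clusters and counts the connected ones. For $t\geq t^*$, it adds a conformal map, a bound on complex-time evolution and a Cauchy estimate. Avoiding these tools also avoids two delicate points. First, for $K>1$, the complex-time bound rests on an inequality that is argued for random unitaries and then applied to a fixed evolution. Second, the estimator converges to the Pauli coefficients of $A$, which differ from those of the truncated series. Discarding Pauli strings can increase the operator norm, so a sparse approximation of $A$ does not by itself show that restricting $A$ to the same strings is accurate. Lemma~\ref{lem:trunc} bounds the error of the restriction directly.

\subsection{Lieb--Robinson Bounds}
The closest earlier result is that of McDonough et al.~\cite{mcdonough2025}. They bound nested commutators with well-separated probes by resumming over causal forests (their Theorem~4.4), and derive an expansion over clusters of boxes (their Lemma~6.2). The idea of probing an operator at points spaced by the light-cone radius is theirs. So is the exponent $(1+T)^{D-1}(T+\log(1/\epsilon))$, which they obtain for classical simulation. Lemma~\ref{lem:trunc} should be read as a version of their result, and our contribution is its proof. Lemma~\ref{lem:walk} requires no separation, which is why it closes under Gr\"onwall's inequality. The skeleton then supplies the separation without a tiling or a cluster decomposition.

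Tree-decay bounds for multi-commutators were given earlier by Bru and de Siqueira Pedra~\cite{bru2017}. Splitting off the norm-preserving part of the Heisenberg equation is the usual first step of a Lieb--Robinson proof~\cite{hastings2006,nachtergaele2006}. The maps $\nabla_J$ are the derivative operators of quantum Boolean analysis~\cite{montanaro2010}. Classifying sets by a greedily selected subset is a familiar device in combinatorics, as in the method of Kleitman and Winston~\cite{kleitman1982}.

\subsection{Dependence on the Locality}
Our implied constants depend on the locality parameters. Some such dependence is also needed in the exponent $\cO(M)$ of Ref.~\cite{wu2025}, as the following side remark shows. On a $\Lambda\times\Lambda$ grid, take $\Lambda-1$ rows, each with $\Lambda-1$ data qubits and one flag qubit, and one further qubit $z$. Let $C_1$ flip each flag if its row matches the corresponding part of a secret string. Let $C_2$ apply $\mathsf Z$ to $z$ if all flags are $1$, and let $C_3$ apply $\mathsf X$ to $z$ if all flags are $0$. Each $C_j$ equals $e^{-\ii\pi H}$ for a sum $H$ of disjoint $\Lambda$-qubit projectors. The product $(C_3C_1C_2C_1)^2$ applies the phase $-1$ exactly when all flags are $0$ and the data equal the secret. Learning it reveals the secret, which takes $2^{\Omega(\Lambda^2)}$ queries by the search lower bound~\cite{bbbv1997}. With $K=8$, $t=\pi$ and $\fd=1$, absolute constants would give $N=2^{\cO(\Lambda\log\Lambda)}$.

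\section{Preliminaries}
Logarithms are natural, and $\|\cdot\|$ is the operator norm. The diamond distance of two channels is the largest trace-norm difference of their outputs, over input states that may be entangled with an ancilla.

For a qubit $x$, define the maps
\begin{align}
E_x(B)=\frac14\sum_{P\in\{I,\mathsf X,\mathsf Y,\mathsf Z\}}P_xBP_x,\qquad\nabla_x=1-E_x.
\end{align}
Thus $E_x$ keeps the Pauli strings with $Q_x=I$, and $\nabla_x$ keeps the others. All these maps commute. We write $E_J=\prod_{x\in J}E_x$, and we have $\nabla_J=\prod_{x\in J}\nabla_x$. Since $E_x$ is an average of unitary conjugations on $x$,
\begin{align}
\|E_JB\|\leq\|B\|,\qquad\|\nabla_JB\|\leq2^{|J|}\|B\|,
\end{align}
and $\nabla_J$ commutes with $[h_X,\cdot\,]$ when $X\cap J=\emptyset$.

\begin{fact}[Gr\"onwall's inequality]
If $f$ is continuous, $c\geq0$, and $f(s)\leq1+c\int_0^sf(s')\,ds'$ on $[0,T]$, then $f(T)\leq e^{cT}$.
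\end{fact}

\begin{fact}[McDiarmid's inequality~\cite{mcdiarmid1989}]
Suppose that a function of $N$ independent random variables changes by at most $c$ when one variable is changed. Then it exceeds its mean by more than $x>0$ with probability at most $\exp(-2x^2/(Nc^2))$.
\end{fact}

\section{Approximating the Local Evolution $U^\dagger O_iU$}
\label{app:approx}
Put $H(s)=(t_k/t)H^{(k)}$ for $(k-1)t\leq s<kt$. Then $A=A(T)$, where
\begin{align}
\frac{d}{ds}A(s)=\ii[H(s),A(s)],\qquad A(0)=O_i.
\end{align}
The terms $h_X$ of $H(s)$ have norm at most $1$. At most $\fd+1$ of them contain a given qubit, because such terms overlap one another. The operator $A(s)$ acts trivially outside the component of $i$ in $G$, so we may assume that $G$ is connected.

\subsection{A Lieb--Robinson Bound for Many Points}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Fix an integer $q\geq0$ and let
\begin{align}
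f(s)=\max_{|J|\leq q}\,b^{\tau(J)}\|\nabla_JA(s)\|.
\end{align}
We have $f(0)=1$, since $\nabla_JO_i$ equals $O_i$ for $J\subseteq\{i\}$ and vanishes otherwise. It suffices to show that $f(T)\leq e^{vqT}$.

Let $|J|\leq q$. Separating the terms of $H(s)$ that avoid $J$ gives
\begin{align}
\frac{d}{ds}\nabla_JA(s)=\ii\Big[\sum_{X\cap J=\emptyset}h_X,\ \nabla_JA(s)\Big]+\ii\sum_{X\cap J\neq\emptyset}\nabla_J[h_X,A(s)].
\end{align}
The first term generates a unitary conjugation, which preserves the norm. Variation of constants therefore yields
\begin{align}
\|\nabla_JA(s)\|\leq\|\nabla_JA(0)\|+\int_0^s\sum_{X\cap J\neq\emptyset}\big\|\nabla_J[h_X,A(s')]\big\|\,ds',
\label{eq:duhamel}
\end{align}
where the sum runs over at most $(\fd+1)q$ terms of $H(s')$.

Consider one such term. For any operator $B$, the operator $E_XB$ commutes with $h_X$. Also, $1-E_X=\sum_{y\in X}E_{\{x\in X:\,x<y\}}\nabla_y$ by telescoping. Hence
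\begin{align}
\big\|\nabla_J[h_X,B]\big\|=\big\|\nabla_{J\cap X}\big[h_X,(1-E_X)\nabla_{J\setminus X}B\big]\big\|\leq2^{\Lambda+1}\sum_{y\in X}\|\nabla_{J_y}B\|,\qquad J_y=(J\setminus X)\cup\{y\}.
\label{eq:move}
\end{align}
Since $X$ meets $J$, we have $|J_y|\leq q$. Since $X$ is a clique, a walk through $J_y$ can be extended to visit all of $X$ by a closed detour at $y$ of at most $\Lambda$ steps. Thus $\tau(J_y)\geq\tau(J)-\Lambda$. For $B=A(s')$, the right side of Eq.~\eqref{eq:move} is therefore at most $2^{\Lambda+1}\Lambda\,b^{\Lambda-\tau(J)}f(s')$.

Insert this into Eq.~\eqref{eq:duhamel}, multiply by $b^{\tau(J)}$, and maximize over $J$. The result is $f(s)\leq1+vq\int_0^sf(s')\,ds'$, and Gr\"onwall's inequality finishes the proof.
\end{proof}

\subsection{Truncation by Skeletons}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $J$ be the skeleton of some string. Let $F$ be the set of qubits $x\notin J$ that are at distance at least $r$ from $i$ and from every $y\in J$ with $y<x$. A string $Q$ has skeleton $J$ if and only if
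\begin{align}
Q_x\neq I\ \text{ for all }x\in J\qquad\text{and}\qquad Q_x=I\ \text{ for all }x\in F.
\end{align}
To see this, suppose that the scan reaches $x$ having selected exactly the elements of $J$ below $x$. Then $x$ passes the distance test precisely when $x\in J\cup F$, and in that case it is selected precisely when $Q_x\neq I$. The claim follows by induction on $x$. Consequently,
\begin{align}
A^{(J)}:=\sum_{Q:\,J(Q)=J}\alpha_QQ=E_F\nabla_JA.
\end{align}
The points of $\{i\}\cup J$ are pairwise at distance at least $r$, and $i\notin J$. So $\tau(J)\geq r|J|\geq vT|J|$, and Lemma~\ref{lem:walk} gives
\begin{align}
\|A^{(J)}\|\leq\|\nabla_JA\|\leq\Big(\frac eb\Big)^{\tau(J)}=\Big(\frac{\theta}{2\Delta}\Big)^{\tau(J)}.
\end{align}
A skeleton with $\tau(J)=j$ is specified by a walk of $j$ steps from $i$ in which each step is marked or unmarked. There are at most $(2\Delta)^j$ such marked walks. Therefore
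\begin{align}
\Big\|A-\sum_{Q\in\cP_i}\alpha_QQ\Big\|\leq\sum_{J:\,\tau(J)>\ell}\|A^{(J)}\|\leq\sum_{j>\ell}\theta^j\leq\theta^\ell.
\end{align}

It remains to count $\cP_i$. At most $(2\Delta)^{\ell+1}$ skeletons have $\tau(J)\leq\ell$, and each has $|J|\leq\ell/r$. A string with skeleton $J$ is supported on the qubits at distance less than $r$ from $\{i\}\cup J$, and there are at most $w$ of these. This gives the bounds on the weight and on $|\cP_i|$. To list $\cP_i$, run through the walks of length at most $\ell$ with a marked set $J$ of size at most $\ell/r$. For each, test which of the at most $4^w$ candidate strings have skeleton $J$, and finally remove duplicates.
\end{proof}

\section{Learning the Coefficients from Randomized Measurements}
\label{app:learn}

\begin{lemma}
\label{lem:est}
Let $C=3^{w+2}nL$, $0<\delta\leq1/2$ and $N\geq128C^2\log(1/\delta)/\epsilon^2$. With probability at least $1-\delta$, the total error $\mathcal E=\sum_{O_i}\sum_{Q\in\cP_i}|\hat\alpha_Q-\alpha_Q|$ over all $3n$ observables is at most $\epsilon/4$.
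\end{lemma}

\begin{proof}
Qubit $i$ is measured in the basis of $O$ with probability $1/3$, and otherwise $u_l=0$. Hence $\mathbb E[u_l\mid\psi_l]=\langle\psi_l|A|\psi_l\rangle$. Averaging over the six stabilizer states of each qubit gives
\begin{align}
\mathbb E_\psi\,\langle\psi|Q|\psi\rangle\langle\psi|Q'|\psi\rangle=3^{-|Q|}\,\mathbf 1[Q=Q'].
\label{eq:orth}
\end{align}
So $\hat\alpha_Q$ is an average of $N$ independent variables with mean $\alpha_Q$ and modulus at most $3^{w+1}$. Its standard deviation is at most $3^{w+1}/\sqrt N$. Summing over at most $3nL$ coefficients gives $\mathbb E\,\mathcal E\leq C/\sqrt N\leq\epsilon/8$. Changing one experiment changes $\mathcal E$ by at most $2C/N$. By McDiarmid's inequality, $\Pr[\mathcal E>\epsilon/4]\leq\exp(-N\epsilon^2/(128C^2))\leq\delta$.
\end{proof}

\section{Sewing the Local Evolutions}
\label{app:sew}

\begin{lemma}
\label{lem:sew}
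For any Hermitian operators $\hat A_{O_i}$, the channel in Eq.~\eqref{eq:V} satisfies $\|\mathcal V-\mathcal U\|_\diamond\leq\frac\pi2\sum_{O_i}\|\hat A_{O_i}-A_{O_i}\|$.
\end{lemma}

\begin{proof}
The swap of qubits $i$ and $n+i$ is $S_i=\frac12(I+\sum_OO_i\otimes O_{n+i})$. Let
\begin{align}
W_i=(U^\dagger\otimes I)S_i(U\otimes I)=\frac12\Big(I+\sum_OA_{O_i}\otimes O_{n+i}\Big).
\end{align}
Then $S\prod_iW_i=S(U^\dagger\otimes I)S(U\otimes I)=U\otimes U^\dagger$. Each $W_i$ is Hermitian with eigenvalues $\pm1$, so $W_i=e^{\ii\pi(I-W_i)/2}$. We replace the unitary factors one at a time and use $\|e^{\ii B}-e^{\ii B'}\|\leq\|B-B'\|$ for Hermitian $B,B'$. This gives
\begin{align}
\|V-U\otimes U^\dagger\|\leq\frac\pi2\sum_i\|\hat W_i-W_i\|\leq\frac\pi4\sum_{O_i}\|\hat A_{O_i}-A_{O_i}\|.
\end{align}
The diamond distance of two unitary channels is at most twice the operator distance of the unitaries. Appending the state $I/2^n$ and tracing out the second register cannot increase that distance. These operations turn the channels of $V$ and $U\otimes U^\dagger$ into $\mathcal V$ and $\mathcal U$.
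\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Lemma~\ref{lem:trunc}, choose
\begin{align}
\theta=\frac12\Big(1+\frac1T\Big)^{-1/\Lambda},\qquad\ell=\left\lceil\frac{\log(12n/\epsilon)}{\log(1/\theta)}\right\rceil,
\end{align}
and take the least $N$ allowed by Lemma~\ref{lem:est}. With probability at least $1-\delta$,
\begin{align}
\sum_{O_i}\|\hat A_{O_i}-A_{O_i}\|\leq3n\theta^\ell+\mathcal E\leq\frac\epsilon2.
\end{align}
Lemma~\ref{lem:sew} then gives $\|\mathcal V-\mathcal U\|_\diamond\leq\epsilon$.

For the cost, note that $vT=2\Lambda(\fd+1)(8e\Delta)^\Lambda(1+T)$, so $r=\cO(1+T)$. Also, $\log(1/\theta)\geq\Lambda^{-1}\log(2+1/T)$. It follows that $\ell+w=\cO(r^{D-1}(r+\ell))=\cO(m)$. Hence $L=2^{\cO(m)}$ and $C=n2^{\cO(m)}$, which gives the stated $N$. For each qubit $i$, listing $\cP_i$ and evaluating Eq.~\eqref{eq:est} take $N2^{\cO(m)}$ operations.
\end{proof}

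\section{Learning with an Unknown Interaction Graph}
\label{app:unknown}
This appendix is not used in the proof of Theorem~\ref{thm:main}. Its plan is that of Mansour~\cite{mansour1995}: reduce to low weight, discard the small coefficients, and find the large ones by the search of Refs.~\cite{gl1989,km1993}. Implied constants here may depend on $K$ and $t$.

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
By Lemma~\ref{lem:sew}, it suffices to learn each $A$ to error $\eta=\epsilon/(6n)$ with failure probability $\delta/(3n)$. For the analysis only, let $G$ join two qubits when they share a term. Its degree is at most $\Delta=K\Lambda(\fd+1)$. The supports are cliques, which is all that Lemma~\ref{lem:walk} requires of $G$. Take $b=(4\Delta)^2$ and put $R=e^{vT}$. At most $2(2\Delta)^j$ sets have $\tau(J)=j$, where the factor $2$ allows for $i\in J$. So, for every $k$,
\begin{align}
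\sum_{|J|=k}\|\nabla_JA\|^{1/2}\leq4R^{k/2},\qquad\text{and hence}\qquad\sum_{|J|=k}\|\nabla_JA\|\leq16R^k.
\label{eq:moments}
\end{align}

\emph{Low weight.} Let $\lambda=2eR$, $a=\lceil\log_2(96/\eta)\rceil$ and $w'=ae^\lambda=\cO(\log(n/\epsilon))$. Give the qubits independent random labels $\xi\in[a,w']$ with density $1/(\lambda\xi)$. Keep a string $Q$ if, for every $k\leq|Q|$, the $k$th smallest label on its support is at least $k$. The probability $p_{|Q|}$ of keeping $Q$ depends only on its weight, and it vanishes for $|Q|>w'$.

For a discarded string, let $k$ be the first index at which the test fails, so that $k>a$. Let $J$ consist of the $k$ qubits of its support with the smallest labels. The terms of $A$ that lead to the same $J$ sum to $E_F\nabla_JA$, where $F$ is the set of qubits outside $J$ whose label is below the largest label in $J$. A given $k$-set can arise only if its sorted labels satisfy $\xi_{(j)}\geq j$ for $j<k$ and $\xi_{(k)}<k$. This event occupies volume at most $k^k$ in the space of its $k$ labels. On it, the joint density is at most $\lambda^{-k}/((k-1)!\,(k-1))\leq2\lambda^{-k}/k!$. Its probability is thus at most $2(e/\lambda)^k=2(2R)^{-k}$. Averaging over the labels and using Eq.~\eqref{eq:moments}, we obtain
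\begin{align}
\Big\|A-\sum_{|Q|\leq w'}p_{|Q|}\alpha_QQ\Big\|\leq\sum_{k>a}2(2R)^{-k}\cdot16R^k=32\cdot2^{-a}\leq\frac\eta3.
\end{align}

\emph{Small coefficients.} Since $|\alpha_Q|\leq\|\nabla_{\mathrm{supp}(Q)}A\|$, Eq.~\eqref{eq:moments} gives $\sum_{|Q|\leq w'}|\alpha_Q|^{1/2}\leq\Gamma:=4\sum_{k\leq w'}(3\sqrt R)^k$. Let $\gamma=(\eta/(3\Gamma))^2$. The coefficients with $|Q|\leq w'$ and $|\alpha_Q|<\gamma$ have total modulus at most $\sqrt\gamma\,\Gamma=\eta/3$.

\emph{Search.} For a Pauli string $P$ on qubits $1,\dots,k$, let $\mu(P)=\sum_Q3^{-|Q|}\alpha_Q^2$, summed over the strings $Q$ that begin with $P$. For each $k$, these numbers sum to at most $\sum_Q\alpha_Q^2=1$. Draw random product stabilizer states $\psi,\psi'$ that are independent on the first $k$ qubits and equal on the rest. Run one experiment on each, with results $u,u'$ as in Algorithm~\ref{alg}. Applying Eq.~\eqref{eq:orth} first to the independent qubits and then to the shared ones gives
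\begin{align}
\mu(P)=3^{|P|}\,\mathbb E\big[uu'\langle\psi|P|\psi\rangle\langle\psi'|P|\psi'\rangle\big].
\end{align}
Let $\beta=3^{-w'}\gamma^2$, and start from the empty prefix. For $k=1,\dots,n$, extend each surviving prefix in the four possible ways, and drop the extensions of weight above $w'$. Estimate $\mu$ of the others to accuracy $\beta/4$ from fresh samples, and keep those with estimate at least $3\beta/4$. Abort if more than $2/\beta$ survive. When all estimates are accurate, every survivor has $\mu\geq\beta/2$, so the search does not abort. Moreover, every $Q$ with $|Q|\leq w'$ and $|\alpha_Q|\geq\gamma$ survives to the end, because all its prefixes have $\mu\geq\beta$.

For each final survivor, estimate $p_{|Q|}\alpha_Q$ to accuracy $\eta\beta/6$, using Eq.~\eqref{eq:est} for $\alpha_Q$ and classically sampled labels for $p_{|Q|}$. The resulting Hermitian Pauli sum is within $\eta/3+\eta/3+\eta/3$ of $A$. The number of estimates, their inverse accuracies and the ranges of the sampled variables are all $(n/\epsilon)^{\cO(1)}$. By McDiarmid's inequality and a union bound, $(n/\epsilon)^{\cO(1)}\log(1/\delta)$ samples make all of them accurate with the required probability.
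\end{proof}

\end{document}
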